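# Forbidden Sets and Multiple Attractors in Convergent Networks without Symmetry

Claude

*Autonomous unpublished manuscript*

A recurrent network can store a decision only if some input leaves it a choice between attractors. For symmetric threshold-linear networks that always converge, such an input exists exactly when some set of neurons cannot be stably coactive. The known proof uses an energy function and depends on the rectifier.

We show that symmetry is unnecessary. A convergent threshold-linear network with an arbitrary weight matrix $W$ has two asymptotically stable steady states for some input if and only if $I-W$ has a negative principal minor. Equivalently, it has a forbidden set whose submatrix is nonsingular. Without any convergence assumption, such a set forces an open cone of inputs on which either two attractors coexist or almost no trajectory converges. The proof rests on a rigidity theorem for tilings of space by complementary cones. The minor criterion also holds for convergent networks of saturating linear neurons and, after scaling by the maximal gains, for convergent networks of analytic sigmoids. A version for convergent Lotka-Volterra systems is given as well.

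## 1 Introduction

Instability need not lead to multistability. Both unstable branches of a saddle may end at the same rest state, and an unstable focus may be surrounded by a single limit cycle. Hahnloser, Seung, and Slotine (2003) found a class of networks in which the two properties do coincide. They first showed that a symmetric threshold-linear network converges for all inputs exactly when $I-W$ is strictly copositive. Their main result, theorem 2 of that article, states that three conditions on such a network are equivalent: $I-W$ is not positive semidefinite, some set of neurons is forbidden, and for some input the stable steady states form a disconnected set. They also pointed out that their methods gave no input-independent results for saturating neurons.

Later work has described the attractors of symmetric networks in more detail (Curto & Morrison, 2016). Without symmetry, permitted sets can still be read from the spectra of principal submatrices (Curto, Degeratu, & Itskov, 2012). Every input has exactly one steady state if and only if all principal minors of $I-W$ are positive (Samelson, Thrall, & Wesler, 1958; Nozari & Cortés, 2021). In nondegenerate competitive networks the indices of the steady states sum to one (see Curto, Geneson, & Morrison, 2019). These results produce additional steady states but do not show that any of them is stable. The criteria for multistability that we know of rely on further structure, such as symmetry or monotonicity (Angeli, Ferrell, & Sontag, 2004). For sigmoidal neurons, Forti, Manetti, and Marini (1994) characterized the symmetric matrices that give global stability for all sigmoids at once.

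Here we keep the hypothesis of convergence and drop symmetry. The first theorem is geometric. The inputs that activate a given set of neurons form a cone, and we show that no proper subfamily of the full-dimensional cones can tile the input space. The second theorem applies this to the cones of the stable sets. If a set with nonsingular submatrix is forbidden, these cones must overlap or leave a gap. An overlap gives two attractors, and a gap prevents convergence. This extends the theorem of Hahnloser et al. to all weight matrices and time constants, under a much weaker form of convergence.

The third theorem treats saturating linear neurons. The fourth treats analytic activation functions with limiting slopes, under a nondegeneracy condition at infinity that is automatic for sigmoids. Both assume a form of convergence, and neither assumes symmetry. The appendix treats Lotka-Volterra equations.

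## 2 Network Equations

We consider $n$ neurons with dynamics

$$\tau_i\frac{dx_i}{dt}+x_i=\phi_i\Big(b_i+\sum_jW_{ij}x_j\Big).\tag{2.1}$$

The matrix $W$ is any real matrix, the time constants $\tau_i$ are positive, and the input $b\in\mathbb R^n$ is constant. Each $\phi_i$ is globally Lipschitz and not affine. The network is *threshold-linear* if $\phi_i(u)=\max\{u,0\}$ for all $i$.

Initial conditions are taken in the product of the closed ranges of the $\phi_i$, which is the nonnegative orthant in the threshold-linear case. Because $x_i$ is an exponential average of past values of $\phi_i$, this state space is forward invariant and contains every periodic solution.

Write $Q=I-W$. For a set $S$ of neurons, let $Q_S$ be the corresponding principal submatrix, with $\det Q_\emptyset=1$, and let $1_S$ be the indicator vector of $S$. Steady states $x$ correspond one to one, through $v=b+Wx$ and $x=\phi(v)$, to solutions of

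$$F(v):=v-W\phi(v)=b.$$

If $\phi$ is smooth near $v$, the steady state has *gain vector* $g=(\phi_i'(v_i))$. Its Jacobian is $-A(g)$, where

$$A(g)=\operatorname{diag}(\tau)^{-1}\big(I-\operatorname{diag}(g)W\big).$$

Put $d(g)=\det(I-\operatorname{diag}(g)W)$. This function is affine in each $g_i$ and satisfies $d(g)=\det DF(v)$ and $d(1_S)=\det Q_S$. Let $\Gamma_i$ be the smallest closed interval containing the difference quotients of $\phi_i$, and let $\Gamma=\prod_i\Gamma_i$.

**Definition 1.** *A gain vector $g$ is stable if all eigenvalues of $A(g)$ have positive real part. A steady state near which $\phi$ is smooth is nondegenerate if $d(g)\neq0$, and is a sink if $g$ is stable.*

Sinks are exponentially stable and persist under small changes of the input.

**Definition 2.** *A network is convergent if every trajectory converges, for every input. It is weakly convergent if, for almost every input, the initial conditions of the converging trajectories have positive Lebesgue measure.*

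**Definition 3.** *A network is strictly multiattractive if some input has two asymptotically stable steady states.*

Asymptotically stable steady states are isolated. A strictly multiattractive network is therefore conditionally multiattractive in the sense of Hahnloser et al. (2003): for some input, its stable steady states form a disconnected set.

We need two standard facts.

**Lemma 1.** *Suppose that the trajectories from a set of positive measure converge to one steady state. (a) If $\phi$ is affine near that state, it is a sink. (b) If $\phi$ is smooth near that state, no eigenvalue of $A(g)$ has negative real part.*

**Proof.** In case a, a converging trajectory eventually lies in the stable affine subspace. In case b, it eventually lies in a local center-stable manifold (Shub, 1987, theorem III.7). If the conclusion fails, that set has positive codimension. Its preimages under the time-$k$ maps, $k=1,2,\dots$, are then null sets, because these maps are bi-Lipschitz. ∎

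**Lemma 2.** *Suppose that $d\ge0$ on $\Gamma$ and that $d$ is not identically zero. Then $d>0$ in the interior of $\Gamma$. Moreover, each input has at most one steady state that is nondegenerate or asymptotically stable.*

**Proof.** The value of $d$ at an interior point is an average of its values at the vertices, with positive weights. This proves the first claim.

For the second we use a regularization familiar from complementarity theory (Cottle, Pang, & Stone, 1992). Let $g^0$ be the center of $\Gamma$, and replace $\phi_i(u)$ by $(1-\epsilon)\phi_i(u)+\epsilon g_i^0u$. Two steady states of the new network satisfy $x-x'=\operatorname{diag}(g)W(x-x')$ for some interior point $g$ of $\Gamma$, so they coincide.

A nondegenerate steady state is an isolated zero of the vector field with index $\pm1$. So is an asymptotically stable one (Krasnosel'skii & Zabreiko, 1984, section 52). Two such zeros would both survive for small $\epsilon>0$, which is impossible. ∎

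## 3 Tilings by Complementary Cones

In this section $Q$ is any real $n\times n$ matrix. Let $q_i$ be its columns and $e_i$ the unit vectors.

**Definition 4.** *The complementary cone of a set $S$ is*

$$K_S=\Big\{\sum_{i\in S}\alpha_iq_i-\sum_{i\notin S}\alpha_ie_i:\ \alpha_1,\dots,\alpha_n>0\Big\}.$$

*The set $S$ is regular if $\det Q_S\ne0$. A vector is generic if it lies in no proper subspace spanned by some of the $q_i$ and $e_i$.*

The generators of $K_S$ have determinant $\pm\det Q_S$, so $K_S$ is open exactly when $S$ is regular. The generic vectors form a finite union of open cones, and this union has full measure. On each of these cones, every indicator function $\chi_{K_S}$ is constant.

**Definition 5.** *A family $\mathcal T$ of regular sets tiles if $\sum_{S\in\mathcal T}\chi_{K_S}=1$ almost everywhere or, equivalently, at every generic vector.*

Samelson et al. (1958) proved that the full collection of $2^n$ cones partitions space exactly when all principal minors are positive. We must deal with an unknown subfamily. For $Q$ in general position one can match facets, since different facets span different hyperplanes. Zero or repeated weights destroy this property. We cannot perturb them away, because a perturbation need not preserve a tiling. We therefore use an algebraic argument.

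Call $Q$ *irreducible* if the directed graph of its nonzero off-diagonal entries is strongly connected. This includes every $1\times1$ matrix. Put

$$M(z)=Q^T+\operatorname{diag}(z),\qquad D(z)=\det M(z)=\sum_S\det Q_S\prod_{i\notin S}z_i,$$

and let $C(z)$ be the adjugate of $M(z)$. The next lemma is classical (see Schneider, 1977), and we include its short proof.

**Lemma 3.** *If $Q$ is irreducible, then every entry of $C$ is a nonzero polynomial, and $D$ is an irreducible polynomial over $\mathbb C$.*

**Proof.** For large $z$, expand $M(z)^{-1}_{ij}$ as a power series in the $1/z_k$. Its terms correspond to walks from $i$ to $j$ in the graph of $Q^T$. Take a shortest such walk $i_0,\dots,i_r$. No other walk contributes to the monomial $1/(z_{i_0}\cdots z_{i_r})$, because the position of a vertex on a shortest walk equals its distance from $i$. Hence $C_{ij}\neq0$.

Suppose that $D=D_1D_2$ with both factors nonconstant. Each variable occurs in only one factor. If $z_i$ occurs in $D_1$ and $z_j$ in $D_2$, then

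$$\partial_iD\,\partial_jD-D\,\partial_i\partial_jD=0.$$

By Jacobi's identity for minors of the adjugate, the left side equals $C_{ij}C_{ji}$. This is a contradiction. ∎

**Theorem 1.** *Let $Q$ be any real square matrix. If a family $\mathcal T$ of regular sets tiles, then it contains every regular set, and $Q$ has no negative principal minor.*

**Proof.** We use induction on $n$.

- *The irreducible case.* A cone $K$ with independent generators $a_1,\dots,a_n$ satisfies
$$\partial_{a_1}\cdots\partial_{a_n}\chi_K=|\det(a_1,\dots,a_n)|\,\delta$$
in the sense of distributions, where $\delta$ is the point mass at the origin. This is clear for an orthant and follows in general by a linear change of variables. It is a form of the Laplace transform of cones (Lawrence, 1991).

  Apply the operator $\prod_i\partial_{q_i}\partial_{-e_i}$ to the identity $\sum_{S\in\mathcal T}\chi_{K_S}=1$. The derivatives of $\delta$ are linearly independent, so we obtain the polynomial identity
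$$\sum_{S\in\mathcal T}|\det Q_S|\prod_{i\in S}(-\xi_i)\prod_{i\notin S}(Q^T\xi)_i=0,\qquad \xi\in\mathbb C^n.\tag{3.1}$$
Define the nonzero polynomial
$$P(z)=\sum_{S\in\mathcal T}|\det Q_S|\prod_{i\notin S}z_i.$$

  Let $z\in\mathbb C^n$ be a zero of $D$, and let $\xi$ be the first column of $C(z)$. Then $M(z)\xi=0$, which means $(Q^T\xi)_i=-z_i\xi_i$. Equation 3.1 becomes $P(z)\prod_iC_{i1}(z)=0$.

  By lemma 3 and the Nullstellensatz, $D$ divides $P$ or one of the $C_{i1}$. The latter are nonzero and have degree less than $n$, so $D$ divides $P$. Comparing degrees gives $P=cD$ with $c\ne0$, and the coefficient of $z_1\cdots z_n$ shows that $c=1$. The remaining coefficients show that every regular $S$ belongs to $\mathcal T$ and has $\det Q_S>0$.

- *The reducible case.* Split the indices into nonempty sets $U$ and $V$ such that $Q_{ij}=0$ for $i\in U$ and $j\in V$. Then $\det Q_S=\det Q_{S\cap U}\det Q_{S\cap V}$. Write $K^U$ and $K^V$ for the cones of $Q_U$ and $Q_V$. For regular $S$ there is a linear map $\Lambda_S$ such that
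$$(b_U,b_V)\in K_S\iff b_U\in K^U_{S\cap U}\ \text{ and }\ b_V-\Lambda_Sb_U\in K^V_{S\cap V}.$$

  Let $\alpha$ be generic for $Q_U$ and $\beta$ generic for $Q_V$. Evaluating the tiling identity near $(\alpha,R\beta)$ for large $R$ gives
$$\sum_{S\in\mathcal T}\chi_{K^U_{S\cap U}}(\alpha)\,\chi_{K^V_{S\cap V}}(\beta)=1.$$

  Fix $\beta$ and consider the sets $S\in\mathcal T$ with $\beta\in K^V_{S\cap V}$. Their parts $S\cap U$ are distinct and form a tiling family for $Q_U$. By induction, each regular subset of $U$ occurs exactly once among them, and $Q_U$ has no negative principal minor.

  This holds for every generic $\beta$. Hence, for each regular $S'\subseteq U$, the family $\{S''\subseteq V:S'\cup S''\in\mathcal T\}$ tiles for $Q_V$. A second use of the induction hypothesis completes the proof. ∎

## 4 Forbidden Sets in Threshold-Linear Networks

We return to $Q=I-W$ and take the network to be threshold-linear, so that $\Gamma=[0,1]^n$.

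**Definition 6.** *A set $S$ is permitted if some input has a Lyapunov-stable steady state with $v_i>0$ for $i\in S$ and $v_i<0$ for $i\notin S$. Otherwise it is forbidden.*

We require the silent neurons to be strictly below threshold. For symmetric $W$ this makes no difference: $S$ is permitted exactly when $Q_S$ is positive semidefinite, as in Hahnloser et al. (2003).

The connection with section 3 is the formula

$$F(v)=\sum_{v_i>0}v_iq_i-\sum_{v_i<0}|v_i|e_i.$$

If $b$ is generic, the vectors appearing in $F(v)=b$ must span $\mathbb R^n$. The steady states then correspond one to one to the regular sets $S$ with $b\in K_S$. The dynamics are affine near each of them, with gain vector $1_S$.

**Theorem 2.** *Consider a threshold-linear network with any real matrix $W$ and any positive time constants.*

*(a) If some regular set is forbidden, then there is a nonempty open cone of inputs with at least two sinks, or a nonempty open cone of inputs for which almost no trajectory converges.*

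*(b) If the network is weakly convergent, these four conditions are equivalent:*

1. *$I-W$ has a negative principal minor.*
2. *Some regular set is forbidden.*
3. *All inputs in some nonempty open cone have at least two sinks.*
4. *The network is strictly multiattractive.*

**Proof.** For part a, let $\mathcal T$ be the family of sets $S$ for which $1_S$ is stable. Its members are regular and permitted, so it omits a regular set. By theorem 1 it does not tile.

At a generic input, $\sum_{S\in\mathcal T}\chi_{K_S}$ is the number of sinks. Hence there is an open cone of generic inputs on which this number is constant and different from one. If it is at least two, we have the first alternative. If it is zero, each of the finitely many steady states attracts only a null set, by lemma 1a. This is the second alternative.

For part b, we prove a cycle of implications.

- *From 1 to 2.* If $\det Q_S<0$, then $S$ is regular and $A(1_S)$ has a negative real eigenvalue. Thus $S$ is forbidden.
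- *From 2 to 3.* Weak convergence excludes the second alternative in part a.
- *From 3 to 4.* Sinks are asymptotically stable.
- *From 4 to 1.* If no principal minor is negative, then $d\geq0$ at the vertices of $\Gamma$, and hence on all of $\Gamma$. Since $d(0)=1$, lemma 2 excludes condition 4. ∎

A symmetric, strictly copositive network is convergent, and a symmetric matrix has a negative principal minor exactly when it is not positive semidefinite. Theorem 2 therefore recovers the multiattractiveness proved by Hahnloser et al. (2003), with exponentially stable attractors on an open cone of inputs.

If no principal minor vanishes, the extension also holds with their definition of multiattractiveness. In that case every set is regular, and failure of condition 1 makes the steady state unique. Such a network, if weakly convergent, has a forbidden set exactly when it is conditionally multiattractive.

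The symmetric proof silences all neurons outside a suitable forbidden set and finds two attractors inside it. This can fail without symmetry. Take $\tau_i=1$ and $W=(2,-1;4,-2)$, a matrix that Hahnloser et al. use for a different purpose. The only forbidden set is $\{1\}$, and neuron 1 alone never has two sinks. The full network does have two sinks, $(0,0)$ and $(2,1)$, for $b=(-1,-5)$. The second one recruits a neuron from outside the forbidden set.

Some convergence hypothesis is needed in part b. For $\tau_i=1$ and $W=(3,-1;4,0)$, condition 1 holds. The only permitted sets are $\emptyset$ and $\{2\}$, and their cones lie in the half-planes $b_2<0$ and $b_2>0$. Hence condition 3 fails.

## 5 Saturating and Smooth Neurons

We begin with hard saturation, for which neurons can be silenced exactly.

**Theorem 3.** *Let $\phi_i(u)=\min\{\max\{u,0\},m_i\}$ with $0<m_i<\infty$, and let $W$ be any real matrix. If the network is weakly convergent, then it is strictly multiattractive if and only if $I-W$ has a negative principal minor.*

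**Proof.** Necessity follows from lemma 2. For sufficiency, let $U$ be a set that is minimal under inclusion with $\det Q_U<0$.

Outside finitely many hyperplanes of inputs, all steady states are nondegenerate. Call an input *good* if it lies outside these hyperplanes and a set of initial conditions of positive measure converges. Almost every input is good. Since the state space is bounded, a sufficiently negative $b_i$ keeps neuron $i$ below threshold everywhere.

Let $S$ be a regular proper subset of $U$. There is a nonempty open set of inputs that silence the neurons outside $S$ and give a steady state with gain vector $1_S$. Choose a good one. By lemma 2 applied to the subnetwork $S$, this is the only steady state. By lemma 1a, $1_S$ is stable.

Now choose a good input that silences the neurons outside $U$ and gives a steady state with gain vector $1_U$. The map $F$ is a bounded perturbation of the identity, so it has degree one. The signs of $d$ at the steady states therefore sum to one. One sign is negative, so at least two are positive. The corresponding gain vectors belong to regular proper subsets of $U$, so both steady states are sinks. ∎

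For smooth neurons we make two assumptions.

**(A1)** Each $\phi_i$ is real analytic, and $\phi_i'(u)$ has finite limits $g_i^\pm$ as $u\to\pm\infty$.

**(A2)** For each of the *limiting gain vectors* $g=(g_1^\pm,\dots,g_n^\pm)$, the matrix $A(g)$ has no eigenvalue on the imaginary axis.

Monotonicity is not required. Assumption A1 covers the logistic, hyperbolic tangent, softplus, and GELU functions. If all $g_i^\pm=0$, as for sigmoids, then A2 holds for every $W$.

To discuss A2 in general, let

$$H(g)=\prod_{i\le j}(\lambda_i+\lambda_j),$$

where the $\lambda_i$ are the eigenvalues of $A(g)$. This is a polynomial in $g$ and $W$. It vanishes when an eigenvalue lies on the imaginary axis, and it does not vanish when $g$ is stable. Since $H\neq0$ at $W=0$, assumption A2 holds for almost every $W$.

We use the following case of the Hopf bifurcation theorem of Chow, Mallet-Paret, and Yorke (1978). It requires neither simple eigenvalues nor transversality.

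**Lemma 4.** *Let $x(\mu)$ be a smooth curve of steady states of a smooth one-parameter family of vector fields. Suppose that the Jacobian is nonsingular at $\mu_0$ and has no eigenvalue on the imaginary axis for $\mu\ne\mu_0$ near $\mu_0$. If $x(\mu)$ is linearly stable on one side of $\mu_0$ and not on the other, then some member of the family has a nonconstant periodic solution.*

**Lemma 5.** *Assume A1. Suppose that $g^-=(g_i^-)$ is stable and that no input has a nonconstant periodic solution. Let $\mathcal C$ be the path component of $g^-$ in $\{g\in\Gamma:d(g)>0\}$. Then every $g\in\mathcal C$ with $H(g)\ne0$ is stable.*

**Proof.** Stability is locally constant where $H\ne0$. Suppose that $g$ is a counterexample, and join $g^-$ to $g$ by a path in $\mathcal C$. Push the path slightly into the interior of $\Gamma$ and approximate it by segments parallel to the axes. Then translate it slightly so that $H\ne0$ at all its vertices. We still have $d>0$ along the path, and some segment joins a stable vertex to one that is not stable.

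Let $g_j$ be the coordinate that varies on this segment. For $i\ne j$, fix $v_i$ with the required slope $\phi_i'(v_i)$. Let $v_j$ range over a compact interval on which $\phi_j'$ passes from one end value to the other while staying between them. The points $\phi(v)$ then form an analytic curve of nondegenerate steady states for the inputs $F(v)$.

Along this curve $H$ is analytic and is nonzero at the ends, so it has finitely many zeros. Stability changes at one of them. Lemma 4 now gives a periodic solution, contrary to the hypothesis. ∎

**Theorem 4.** *Assume A1 and A2. Suppose that the network is convergent or, more generally, that it is weakly convergent and no input has a nonconstant periodic solution. Then these four conditions are equivalent:*

1. *$\det(I-\operatorname{diag}(g)W)<0$ for some $g\in\Gamma$.*
2. *For some input, the Jacobian at some steady state has an eigenvalue with positive real part.*
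3. *All inputs in some nonempty open set have at least two sinks.*
4. *The network is strictly multiattractive.*

**Proof.** Every interior point of $\Gamma$ is the gain vector of a steady state for some input, so 1 implies 2. Clearly 3 implies 4, and 4 implies 1 by lemma 2. It remains to assume that no input has two sinks and to show that condition 2 fails.

- *All limiting gain vectors are stable.* Let $F_\infty$ be obtained from $F$ by replacing $\phi_i(u)$ with $g_i^+u$ for $u\ge0$ and with $g_i^-u$ for $u\le0$. By A2, it is linear and nonsingular on each orthant. Since $F(v)-F_\infty(v)=o(|v|)$, we have $|F(v)|\ge c|v|$ for large $v$, with $c>0$. As $R\to\infty$, the maps $F(Rv)/R$ converge locally uniformly to $F_\infty$. Inside the open orthants, their derivatives converge locally uniformly too.

  Put $B_\pm=I-W\operatorname{diag}(g^\pm)$. The images of the open orthants under $F_\infty$ are the cones $B_-K_S$, where $K_S$ is now formed from the matrix $B_-^{-1}B_+$. All sets are regular for this matrix. We show that the cones with stable gain vector tile.

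  Two such cones cannot share a point $\beta$. Otherwise both preimages of $\beta$ would persist for large $R$ and give two sinks for the input $R\beta$.

  Now let $B_-^{-1}\beta$ be generic. By Sard's theorem and the growth of $F$, almost every input has finitely many steady states. Weak convergence and lemma 1b therefore give inputs $b_R$ with $|b_R-R\beta|\le1$ and solutions $v_R$ of $F(v_R)=b_R$ at which no eigenvalue of $A$ has negative real part. A subsequence of $v_R/R$ converges to a preimage of $\beta$ under $F_\infty$, which lies in an open orthant. The gain vector of that orthant inherits the eigenvalue condition, so it is stable by A2.

  Thus the stable cones tile, and theorem 1 proves the claim. In particular $g^-$ is stable, so lemma 5 applies.

- *The function $d$ is nonnegative on $\Gamma$.* For a set $U$ of neurons, let $\Gamma_U=\{g\in\Gamma:g_i=g_i^-\text{ for }i\notin U\}$. If the claim fails, choose a minimal $U$ such that $d$ takes a negative value on $\Gamma_U$. It is nonempty because $d(g^-)>0$.

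  Let $F_U$ be obtained from $F$ by replacing $\phi_i(u)$ with $g_i^-u$ for $i\notin U$. Up to $o(|v|)$, it is a piecewise linear map whose pieces have limiting gain vectors, and hence positive determinants. It is therefore proper and has degree at least one.

  Choose a regular value in the image of the nonempty open set where $\det DF_U<0$. This value has two preimages $y$ and $y'$ with positive determinant. Let $g,g'\in\Gamma_U$ be their gain vectors. The zeros of each $\phi_i''$ are isolated. After moving the regular value slightly, we may therefore assume that $g_i$ and $g_i'$ are interior to $\Gamma_i$ for all $i\in U$.

  We claim that $g\in\mathcal C$. Pick $j\in U$, and let $\tilde g$ be $g$ with $g_j$ replaced by $g_j^-$. By minimality, $d\geq0$ on $\Gamma_{U\setminus\{j\}}$. As in lemma 2, $d$ is positive on the relative interior of that box. Hence $d>0$ on the segment from $\tilde g$ to $g^-$. Also $d>0$ on the segment from $g$ to $\tilde g$, where it is affine and positive at both ends. So $g\in\mathcal C$, and likewise $g'\in\mathcal C$.

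  Let $p$ be the indicator vector of the complement of $U$. As $R\to\infty$, the maps $F(v-Rp)-F(-Rp)$ converge to $F_U(v)-F_U(0)$, locally uniformly and with first derivatives. For large $R$, the points $y$ and $y'$ therefore give two nondegenerate steady states of the original network for one input. Their gain vectors are close to $g$ and $g'$, so they lie in $\mathcal C$, which is relatively open in $\Gamma$.

  The analytic function $H(\phi'(v))$ is not identically zero, because $H(g^-)\neq0$. A small change of the input thus makes it nonzero at both steady states. By lemma 5 both are sinks, which is a contradiction.

- *Condition 2 fails.* By lemma 2, $d>0$ in the interior of $\Gamma$, so this interior lies in $\mathcal C$. By lemma 5, the stable gain vectors are dense in $\Gamma$. Hence no $A(g)$ with $g\in\Gamma$ has an eigenvalue with negative real part. ∎

Suppose now that the $\phi_i$ are analytic sigmoids, meaning that they satisfy A1, are nondecreasing, and have $g_i^\pm=0$. Let $G$ be the diagonal matrix of their maximal slopes. The minimum of $d$ on $\Gamma$ is attained at a vertex, so condition 1 says that $I-GW$ has a negative principal minor. For symmetric weights, no dynamical hypothesis remains.

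**Corollary 1.** *A network of analytic sigmoids with symmetric $W$ is strictly multiattractive if and only if $G^{-1}-W$ is not positive semidefinite.*

**Proof.** The dynamical hypotheses of theorem 4 were used only in its first step and in lemma 5. The first step is immediate here, since the only limiting gain vector is $0$. For $g\ge0$ the matrix $A(g)$ has real eigenvalues, so stability can change only where $d=0$. This gives the conclusion of lemma 5. Finally, the principal minors of $I-GW$ have the same signs as those of $G^{-1}-W$. ∎

## 6 An Example: The Asymmetric Ring

Consider three threshold-linear neurons on a ring, with $\tau_i=1$ and no self-connections. Each inhibits one neighbor with strength $\alpha>0$ and the other with strength $\beta>0$. This is the connectivity of May and Leonard (1975). Single neurons are permitted, and each pair has minor $1-\alpha\beta$. The eigenvalues of $Q$ are

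$$1+\alpha+\beta\qquad\text{and}\qquad1-\tfrac12(\alpha+\beta)\pm\tfrac{\sqrt3}{2}\,i\,(\alpha-\beta).$$

Every combination of the alternatives in theorem 2a occurs.

- If $\alpha+\beta<2$, all sets are permitted and their cones tile.
- If $\alpha+\beta>2$ and $\alpha\beta<1$, all principal minors are positive, but the full set is forbidden. Its cone is a gap. For generic inputs in this cone, almost no trajectory converges.
- If $\alpha,\beta>1$, only the empty set and single neurons are permitted. Every generic input has a sink: either all neurons are silent, or only the neuron with the largest input is active. The network is therefore weakly convergent. The uniform input $(1,1,1)$ has three sinks.
- If $\alpha\beta>1$ and $\min\{\alpha,\beta\}<1$, both alternatives hold. Inputs near $(1,1,1)$ have no sink. When one neuron is silenced, the other two are bistable for suitable inputs.

## 7 Discussion

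In the theorem of Hahnloser et al. (2003), symmetry has two roles. Together with copositivity it gives convergence, and it supplies an energy barrier between attractors. Theorem 2 shows that the second role can be dispensed with. If a threshold-linear network has a sink for almost every input, a regular forbidden set forces two sinks for some input. Theorems 3 and 4 show that this conclusion is not peculiar to the rectifier, and they give input-independent criteria for saturating neurons.

The results have three limits. First, we do not characterize the nonsymmetric matrices that are convergent. Even stability of all principal submatrices does not imply global exponential stability ("A counterexample," 2026). Theorem 2a, however, needs no such knowledge. Second, for nonsymmetric $W$ we make no claim about forbidden sets with singular submatrix. These support steady states only for a null set of inputs. Third, we do not know whether analyticity or assumption A2 can be removed from theorem 4.

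## Appendix: Lotka-Volterra Equations without Symmetry

Consider, on the nonnegative orthant,

$$\frac{dx_i}{dt}=x_i\big(b_i-(Qx)_i\big),\qquad Q=I-W.\tag{A.1}$$

For symmetric, strictly copositive $Q$, this system has the same attractors as the threshold-linear network (Hahnloser et al., 2003). In general, stability in the two systems can differ, so a separate argument is needed. See Hofbauer and Sigmund (1998) for background.

**Theorem 5.** *Let $W$ be any real matrix such that every trajectory of equation A.1 converges, for every $b$. Then some input has two linearly stable steady states if and only if $Q$ has a negative principal minor.*

**Proof.** At a steady state with support $S$, the Jacobian has the eigenvalues of $-\operatorname{diag}(x_S)Q_S$, together with the numbers $b_i-(Qx)_i$ for $i\notin S$. A linearly stable steady state is thus a nondegenerate steady state of the threshold-linear network. Necessity follows from lemma 2.

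For sufficiency, note that the faces of the orthant are invariant, so every subsystem converges. In particular $Q_{ii}>0$. In any subsystem, a positive trajectory has a limit with $b_i-(Qx)_i\le0$ for all its neurons. This limit is a steady state of the corresponding threshold-linear subnetwork.

Let $U$ be minimal with $\det Q_U<0$, and consider the subsystem $U$ at a generic input. One of the finitely many possible limits attracts a set of positive measure. By the argument of lemma 1b, its support is not $U$. The cones of the regular proper subsets of $U$ therefore cover almost all of $\mathbb R^U$. By theorem 1 they do not tile, so two of them overlap.

We claim that if $S$ is a nonempty regular proper subset of $U$, then for almost every $x_S>0$ all eigenvalues of $\operatorname{diag}(x_S)Q_S$ have positive real part. When $Q_Sx_S$ is generic, lemma 2 shows that $x_S$ is the only possible limit of positive trajectories of the subsystem $S$ with that input. Hence no eigenvalue has negative real part.

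To exclude imaginary eigenvalues, consider an irreducible diagonal block of $Q_S$ in its block triangular form. Let $k$ be its size and $D$ its polynomial from section 3. An eigenvalue $i\omega$ must have $\omega\ne0$, and it gives $D(z)=D(-z)=0$ at $z_j=i\omega/x_j$.

The polynomial $D$ is irreducible by lemma 3. It has nonzero terms of degrees $k$ and $k-1$, since $Q_{jj}>0$. Hence $D(z)$ and $D(-z)$ are coprime, and their common zeros in $i\mathbb R^k$ form a set of dimension at most $k-2$. The vector $(1/x_j)$ is therefore confined to a set of dimension at most $k-1$. This proves the claim.

Choose $b_U$ in the overlap so that both steady states avoid these null sets, and make all other inputs sufficiently negative. Both steady states are then linearly stable. ∎
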